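# The expressive power of assumption-based approaches in nonmonotonic logic and formal argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which consequence operations can be translated into adaptive logics, assumption-based argumentation (ABA) and ASPIC⁺. Languages are countable and premise sets may be infinite. A translation works sentence by sentence, may treat premises and conclusions differently, and has one fixed, possibly infinite, target system. Our main result is that an operation translates into an adaptive logic in standard format with the minimal abnormality strategy if and only if it is coanalytic. With a fixed set of background premises, the single logic CLuNᵐ suffices. We obtain exact classifications also for reliability and normal selections, for lexicographic adaptive logics, and for ABA and ASPIC⁺ under stable and preferred semantics. For this notion of translation we thereby answer two questions of Heyninck and Straßer. Sceptical reasoning in ASPIC⁺ with priorities translates into adaptive logic under stable semantics, while under preferred semantics it need not translate even into a lexicographic adaptive logic. Conversely, every lexicographic adaptive logic translates into flat ABA under stable semantics, with premises and conclusions unchanged.

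## 1 Introduction

Formal models of defeasible reasoning are usually compared by translating one into another. Heyninck and Straßer [12] did this for adaptive logics (ALs) [5], assumption-based argumentation (ABA) [6] and ASPIC⁺ [20, 22]. They embedded ALs and priority-free ASPIC⁺ into ABA, and a fragment of ABA into ALs. They left open whether full ASPIC⁺ can be translated into lexicographic ALs [27], and whether lexicographic ALs can be translated into ABA or ASPIC⁺.

Behind these questions lies a more general one: which forms of reasoning can each framework express at all? It is particularly pressing for ALs, whose standard format was proposed as a common frame for defeasible reasoning [5].

We answer this question for countable languages and arbitrary premise sets. Our translations replace each premise by one formula and each conclusion by one formula. The target system may be infinite, but it does not depend on the premises. The two replacements may differ, as they do in the adaptive characterisations of the Rescher–Manor relations [4]. When they agree, as in [12], we call the translation *uniform*.

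It turns out that translatability depends only on how hard the consequence operation is to define. Table 1 gives the exact conditions. Here $\Sigma_2$ and $\Sigma_3$ are two low Borel classes, defined in Section 4, and the other entries are the usual projective classes.

| Target | normal selections / $\cup$ | reliability / $\Cap$ | minimal abnormality / $\cap$ |
|---|---|---|---|
| Standard ALs; ABA (naive) | $\Sigma_2$ | $\Sigma_3$ | $\Pi^1_1$ |
| Lexicographic ALs; ABA and ASPIC⁺ (stable) | $\Sigma^1_1$ | $\Pi^1_1$ | $\Pi^1_1$ |
| ABA and ASPIC⁺ (preferred) | $\Sigma^1_1$ | $\Pi^1_2$ | $\Pi^1_2$ |

*Table 1: An operation translates into a target of the given kind iff it belongs to the class shown.*

The main entry is the one at the top right. The difficulty is that translated premises say which sentences are given, but not which are absent. The AL has to recover the latter information by minimising abnormalities. It also has to use minimisation to search for an infinite witness. The first task should take priority over the second, but the standard format has no priorities. We overcome this by interleaving the two tasks. The method also tells us exactly which assignments of models can be obtained from minimally abnormal models (Theorem 3).

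We have further results on uniform translations. Lexicographic ALs translate uniformly into flat ABA under stable semantics (Theorem 4). With minimal abnormality, they do not always translate uniformly into the standard format (Theorem 5). On finite premise sets, Reflexivity and Loop characterise uniform translatability into standard ALs with minimal abnormality, and with additional atoms these ALs cover all of the KLM system P (Theorem 6).

The closest earlier work concerns complexity. The consequence set of a decidable premise set can be $\Sigma^0_3$-complete under reliability [13] and $\Pi^1_1$-complete under minimal abnormality [28]. General bounds are given in [21], and our upper bounds are of the same kind. These hardness results encode a problem in a specially built premise set. They do not provide a sentence-by-sentence translation that is correct for all premise sets at once. Related complexity results are known for stable logic programs [23] and for infinite argumentation frameworks [1, 2, 29]. ALs for finite Dung frameworks appear in [25]. Imielinski [14] found obstacles to modular translations of defaults into circumscription. For monotonic logics, Jeřábek [15] proved a universality theorem with classical logic as the target.

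Sections 2–4 introduce the systems and state the classification. Sections 5–8 contain the translations that prove it. Section 9 treats finite premise sets.

## 2 Adaptive Logics

All languages are countable. A *core logic* $\mathbf L$ has a language closed under the classical connectives, and a class of models that treats them classically and satisfies compactness. We write $\vdash$ for its consequence relation. Our main example is $\mathbf{CL}_T$, classical propositional logic restricted to the valuations that satisfy a set $T$ of axioms. Equivalently, $T$ can be added to every premise set.

**Definition 1.** A *lexicographic AL* consists of a core logic, a set $\Omega$ of formulas called *abnormalities*, and a level function $\ell:\Omega\to\omega$. Let $\mathrm{ab}(M)=\{B\in\Omega\mid M\models B\}$.

A model $M'$ is *below* $M$ if $\mathrm{ab}(M')\ne\mathrm{ab}(M)$ and, at the least level where these sets differ, the abnormalities of $M'$ form a proper subset of those of $M$. A model of $\Gamma$ is *minimal* if no model of $\Gamma$ is below it. The AL is *standard* if $\ell$ is constant.

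As in [12], we do not require $\Omega$ to be given by a logical form. Corollary 2 shows that the main result also holds under this requirement.

For $N\subseteq\Omega$ put $N^\neg=\{\neg B\mid B\in N\}$ and $N_{\le i}=\{B\in N\mid \ell(B)\le i\}$. Let
$$\mathcal N(\Gamma)=\{\Omega\setminus\mathrm{ab}(M)\mid M\text{ is a minimal model of }\Gamma\}.$$

**Definition 2.** The strategies of normal selections, reliability and minimal abnormality are given by:

- $\Gamma\vdash_{\sf ns}A$ iff $\Gamma\cup N^\neg\vdash A$ for some $N\in\mathcal N(\Gamma)$;
- $\Gamma\vdash_{\sf r}A$ iff $\Gamma\cup(\bigcap\mathcal N(\Gamma))^\neg\vdash A$, where $\bigcap\emptyset=\Omega$;
- $\Gamma\vdash_{\sf ma}A$ iff $\Gamma\cup N^\neg\vdash A$ for all $N\in\mathcal N(\Gamma)$.

For $N\in\mathcal N(\Gamma)$, the models of $\Gamma\cup N^\neg$ are exactly the minimal models with abnormal part $\Omega\setminus N$. So these are the usual semantic definitions [5, 12, 27], with normal selections carried over to the lexicographic case.

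**Fact 1.** For $N\subseteq\Omega$, we have $N\in\mathcal N(\Gamma)$ iff

- (a) $\Gamma\cup N^\neg$ is consistent, and
- (b) $\Gamma\cup (N_{\le\ell(B)})^\neg\vdash B$ for all $B\in\Omega\setminus N$.

*Proof.* Let $N=\Omega\setminus \mathrm{ab}(M)$ with $M$ minimal. Then (a) holds. If (b) failed for $B$, some model of $\Gamma$ would have a proper subset of the abnormalities of $M$ up to level $\ell(B)$. That model would be below $M$.

Conversely, (a) and (b) give a model $M$ of $\Gamma$ with $\mathrm{ab}(M)=\Omega\setminus N$. A model of $\Gamma$ below $M$, first differing at level $i$, would falsify all of $N_{\le i}$ and some $B\notin N$ of level $i$. This contradicts (b). ∎

With compactness and Zorn's lemma we get the following familiar consequence.

**Fact 2.** In a standard AL, $\mathcal N(\Gamma)$ consists of the maximal $N\subseteq\Omega$ for which $\Gamma\cup N^\neg$ is consistent. For every model $M$ of $\Gamma$ there is a minimal model $M'$ of $\Gamma$ with $\mathrm{ab}(M')\subseteq\mathrm{ab}(M)$.

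## 3 Assumption-Based Argumentation and ASPIC⁺

An *assumption-based framework* (ABF) consists of a language, a set $\mathcal R$ of rules $A_1,\dots,A_n\to A$ with $n\ge0$, a set $Ab$ of assumptions, and a contrary $\overline a$ for each $a\in Ab$. We write $\vdash_{\mathcal R}$ for derivability by the rules. The ABF stays fixed while the premise set $\Gamma$ varies.

**Definition 3.** Given $\Gamma$, a set $\Delta\subseteq Ab$ *derives* $A$ if $\Gamma\cup\Delta\vdash_{\mathcal R}A$. If it derives $\overline a$, it *attacks* $a$ and every set containing $a$. The set $\Delta$ is

- *closed* if it contains every assumption it derives;
- *conflict-free* if there is no $a\in Ab$ such that it derives both $a$ and $\overline a$;
- *naive* if it is maximal conflict-free (such a set is automatically closed);
- *admissible* if it is closed and conflict-free, and attacks every closed set that attacks it;
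- *preferred* if it is maximal admissible;
- *stable* if it is closed and conflict-free, and attacks every assumption outside it.

Each semantics has three modes of consequence. A sentence follows in mode $\cup$ if some selected set derives it, and in mode $\cap$ if all of them do. It follows in mode $\Cap$ if their intersection derives it, where $\bigcap\emptyset=Ab$.

An ABF is *flat* if no rule has an assumption as its consequent. With flat ABFs we use only premise sets without assumptions, so every set of assumptions is closed.

An *ASPIC⁺ theory* fixes strict and defeasible rules, ordinary premises, contraries and a preference ordering on arguments. The set $\Gamma$ supplies the axioms. We mark each leaf of an argument as an axiom or as an ordinary premise. We use only the following features:

- There are countably many possible arguments, each with a conclusion and finitely many axioms.
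- Whether one argument defeats another does not depend on $\Gamma$.
- The arguments available under $\Gamma$ are those whose axioms belong to $\Gamma$.

This covers last link, weakest link and every other fixed ordering. Admissible, preferred and stable sets of available arguments are defined as by Dung [8]. Modes $\cup$ and $\cap$ require an argument for $A$ in some, respectively every, extension. Mode $\Cap$ requires one available argument for $A$ that lies in all extensions.

**Fact 3** (cf. [22]). Every flat ABF can be read as an ASPIC⁺ theory without priorities that has the same stable and preferred consequences in all three modes.

*Proof.* Take the rules as strict rules and the assumptions as ordinary premises. Let $\mathrm{Arg}_\Delta$ be the set of available arguments whose assumptions lie in $\Delta$. The map $\Delta\mapsto\mathrm{Arg}_\Delta$ preserves and reflects inclusion, admissibility and stability. Arguments are attacked only on their assumptions, and a preferred or stable extension contains every argument it defends. So each such extension has the form $\mathrm{Arg}_\Delta$. ∎

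## 4 Translations and Definability

Fix a language $\mathcal L=\{B_0,B_1,\dots\}$. A *consequence operation* is any map $C:\wp(\mathcal L)\to\wp(\mathcal L)$. We impose no structural rules.

**Definition 4.** A *translation* of $C$ into an operation $C'$ on $\mathcal L'$ is a pair of maps $\tau,\sigma:\mathcal L\to\mathcal L'$ such that, for all $\Gamma$ and $A$,
$$A\in C(\Gamma)\quad\text{iff}\quad\sigma(A)\in C'(\tau[\Gamma]).$$
It is *uniform* if $\tau=\sigma$.

Translations compose. In most of our constructions the sentences of $\mathcal L$ are treated as atoms, $\sigma$ is the identity, and $\tau(B)$ is a new atom $B^\circ$, read as "$B$ is given". We call these new atoms *tags* and write $\Gamma^\circ$ for $\tau[\Gamma]$.

**Example 1.** Take assumptions $a,b$ and the four rules $a\to p$; $\;a\to q$; $\;a\to\overline b$; $\;p,b\to\overline a$. For $\Gamma=\emptyset$ the only stable set is $\{a\}$, so $p$ and $q$ follow sceptically. For $\Gamma=\{p\}$ the set $\{b\}$ is stable too, and $q$ is lost. Thus cautious monotonicity fails. It holds for $\vdash_{\sf ma}$ [5, 27], so no translation of this operation into $\vdash_{\sf ma}$ is uniform.

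A *test* is a set of the form $\{\Gamma\mid F\subseteq\Gamma\text{ for some }F\in\mathcal F\}$, where $\mathcal F$ is a family of finite sets. A typical test is $\{\Gamma\mid\Gamma\vdash A\}$. We define two classes:

- $\Sigma_2$ consists of the countable unions of sets $O\setminus O'$, where $O$ and $O'$ are tests.
- $\Sigma_3$ consists of the countable unions of complements of $\Sigma_2$ sets.

These are levels of the Borel hierarchy of the Scott topology [24].

We identify $\wp(\mathcal L)$ with $2^\omega$ and use the following standard facts [16].

- For countable $X$, a subset of $X^\omega$ is *analytic* ($\Sigma^1_1$) iff it is the projection of the set of infinite branches of a tree on $X\times\omega$. Complements of analytic sets are *coanalytic* ($\Pi^1_1$).
- The $\Pi^1_2$ sets are those of the form $\{\xi\mid\forall\eta\in2^\omega\,(\xi,\eta)\in S\}$ with $S$ analytic.
- These three classes contain the Borel sets. They are closed under countable unions, countable intersections and Borel preimages. Projections of analytic sets are analytic.
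- $\Sigma^1_1$ and $\Pi^1_1$ are incomparable, and their union is a proper part of $\Pi^1_2$.

An operation $C$ *belongs to* a class if $\{\Gamma\mid A\in C(\Gamma)\}$ does for every $A$. The following theorem is proved in this section and the next four.

**Theorem 1.** *Let $C$ be a consequence operation on a countably infinite language. For each kind of target in Table 1, $C$ has a translation into some system of that kind iff it belongs to the class shown.*

*One can always take $\tau(B)=B^\circ$ and $\sigma(A)=A$. In the last two rows it suffices to use two levels of abnormalities, flat ABFs, and ASPIC⁺ theories without priorities.*

**Lemma 1.** *The conditions in Theorem 1 are necessary.*

*Proof.* The preimage of a test under $\Gamma\mapsto\tau[\Gamma]$ is a test. In particular this map is Borel. It therefore suffices to show that each target operation belongs to its class.

Consider a standard AL. By Fact 2, $\Gamma\vdash_{\sf ns}A$ iff there is a finite $G\subseteq\Omega$ such that $\Gamma\cup G^\neg$ is consistent and entails $A$. This is a $\Sigma_2$ condition.

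Similarly, $B\notin\bigcap\mathcal N(\Gamma)$ iff there is a finite $G\subseteq\Omega$ such that $\Gamma\cup G^\neg$ is consistent and $\Gamma\cup(G\cup\{B\})^\neg$ is not. This is again $\Sigma_2$. Now $\Gamma\vdash_{\sf r}A$ iff $\Gamma\cup G^\neg\vdash A$ for some finite $G\subseteq\bigcap\mathcal N(\Gamma)$. Complements of $\Sigma_2$ sets include the tests and are closed under finite intersections, so this condition is $\Sigma_3$. The same arguments apply to naive sets, with conflict-freeness in place of consistency.

For any AL, the condition $N\in\mathcal N(\Gamma)$ is Borel in $(\Gamma,N)$ by Fact 1. Being naive, stable or admissible is also Borel. For admissibility in ABA, note that only closures of finite sets need to be considered as attackers. Quantifying over the selected sets gives the remaining entries of the first two rows.

Every admissible set extends to a preferred one by Zorn's lemma, so preferred consequence in mode $\cup$ is $\Sigma^1_1$. Being preferred is $\Pi^1_1$, so the other two modes are $\Pi^1_2$. ∎

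## 5 Translating Families of Adaptive Logics to One Adaptive Logic

Our main tool lets one standard AL imitate uncountably many ways of minimising at once. The next theorem shows its strength.

**Theorem 2.** *Let $\mathbf L$ be a core logic and $\mathcal O$ a nonempty analytic family of sets of its formulas. There is a standard AL, in a language with additional atoms, with the following property. For every $\Gamma$ in the old language, the reducts of its minimal models of $\Gamma$ are exactly the models of $\Gamma$ that are minimal in the standard AL $(\mathbf L,\Omega)$ for some $\Omega\in\mathcal O$.*

**Definition 5.** A model $M$ of $\Gamma$ is *greedy* for a sequence $A_0,A_1,\dots$ of formulas if there are no $k$ and no model $M'$ of $\Gamma$ such that $M'$ agrees with $M$ on $A_0,\dots,A_{k-1}$, while $M\models A_k$ and $M'\not\models A_k$.

Let $I$ be countable and nonempty. A *labelling* assigns a formula $A_s$ to each nonempty $s\in I^{<\omega}$. The sequence *along* $y\in I^\omega$ is $A_{y|1},A_{y|2},\dots$, where $y|k$ is the prefix of $y$ of length $k$.

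**Lemma 2.** *For every core logic and every labelling there is a standard AL, in a language with additional atoms, with the following property. For every $\Gamma$ in the old language, the reducts of its minimal models of $\Gamma$ are exactly the models of $\Gamma$ that are greedy along some $y\in I^\omega$.*

Two ingredients of the proof have precedents. Minimality is used to force an infinite path in hardness results such as [28]. Finitely many priorities are compiled into compound defaults in [10]. Here we alternate single steps along the path with single steps of minimisation.

*Proof.* Add atoms $b_s$ for $s\in I^{<\omega}$, close the language under the classical connectives, and impose the axioms
$$b_\emptyset,\qquad b_{si}\to b_s,\qquad\neg(b_{si}\wedge b_{sj})\quad(i\ne j).$$
The result is a core logic. Its models are the pairs $(M,y)$, where $M$ is an old model and $y$ is a finite or infinite sequence over $I$. The atom $b_s$ is true iff $s$ is a prefix of $y$.

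The *trace* of $(M,y)$ is the word over $I\times\{0,1\}$, as long as $y$, whose letter at position $k$ consists of $y(k)$ and the truth value of $A_{y|(k+1)}$ in $M$. Write $t'\lhd t$ if $t'$ has a prefix $v(i,0)$ and $t$ has the prefix $v(i,1)$, for some word $v$ and some $i\in I$. This is a strict partial order.

For a finite word $w$, let $[w]$ be the formula saying that $w$ is a prefix of the trace. It is a conjunction of one atom $b_s$ and finitely many labels or negated labels. Define
$$d_w=[w]\vee\bigvee\{[v(i,0)]\mid v(i,1)\text{ is a prefix of }w\},$$
and take the formulas $\neg d_w$ as abnormalities. A model with trace $t$ verifies $d_w$ iff $w$ belongs to
$$D(t)=\{w\mid w\text{ is a prefix of }t,\text{ or }t\lhd w\}.$$
So a model of $\Gamma$ is minimal iff its set $D(t)$ is maximal among those of the models of $\Gamma$. Let $(M,y)$ be a model of $\Gamma$ with trace $t$.

Suppose $y$ is finite. Extending $y$ by one step gives a model of $\Gamma$ whose trace $t'$ extends $t$. Then $D(t)\subseteq D(t')$ and $t'\in D(t')\setminus D(t)$. Hence $(M,y)$ is not minimal.

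Suppose $y$ is infinite. We claim that for every trace $t'$,
$$D(t)\subsetneq D(t')\quad\text{iff}\quad t'\lhd t.$$
If $D(t)\subsetneq D(t')$, then $t'\neq t$. Since $t$ is infinite, some finite prefix $w$ of $t$ is not a prefix of $t'$. As $w\in D(t')$, we get $t'\lhd w$, and so $t'\lhd t$.

Conversely, let $t'\lhd t$. Each finite prefix $w$ of $t$ is a prefix of $t'$ or satisfies $t'\lhd w$. Together with transitivity this gives $D(t)\subseteq D(t')$. The shortest prefix of $t'$ that is not a prefix of $t$ belongs to $D(t')\setminus D(t)$. This proves the claim.

It remains to compare $\lhd$ with greediness. If a model $(M',y')$ of $\Gamma$ has a trace $t'\lhd t$, then $y'$ and $y$ agree up to and including the first position where the traces differ. So $M'$ shows that $M$ is not greedy along $y$. Conversely, if some $M'$ shows this, then $(M',y)$ has a trace $t'\lhd t$.

Thus $(M,y)$ is minimal iff $y$ is infinite and $M$ is greedy along $y$. ∎

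To derive Theorem 2 we use an infinite version of the construction of maximal consistent sets from linear orderings [7].

*Proof of Theorem 2.* A *listing* of $\Omega$ is an infinite sequence of finite disjunctions of members of $\Omega$ in which every member of $\Omega$ occurs as an entry. The empty disjunction $\bot$ is allowed. We claim that a model $M$ of $\Gamma$ is minimal for $\Omega$ iff it is greedy for some listing of $\Omega$.

Suppose $M'\models\Gamma$ and $\mathrm{ab}(M')\subsetneq\mathrm{ab}(M)$. In any listing, every entry true in $M'$ is true in $M$, and some entry distinguishes the two. The first such entry shows that $M$ is not greedy.

Now let $M$ be minimal. By Fact 1 and compactness, each $B\in\mathrm{ab}(M)$ has a finite $G_B\subseteq\Omega\setminus\mathrm{ab}(M)$ with $\Gamma\vdash B\vee\bigvee G_B$. List $\Omega$, inserting $\bigvee G_B$ immediately before each such $B$ and padding with $\bot$ if necessary. These $B$ are the only entries true in $M$. Any model of $\Gamma$ that agrees with $M$ on $\bigvee G_B$ verifies $B$. So $M$ is greedy.

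The listings of members of $\mathcal O$ form a nonempty analytic set. It is therefore the projection of the branches of a tree, which we may prune so that it has no leaves. Enumerating the children of each node, with repetitions allowed, gives a labelling of $\omega^{<\omega}$ whose sequences are exactly these listings. Apply Lemma 2. ∎

## 6 Translating Consequence Operations to Adaptive Logic

We first work with models and then pass to consequences. Let $\mathcal P=\{p_0,p_1,\dots\}$ be a set of atoms. An *assignment* $\mathcal E$ maps each $\Gamma\subseteq\mathcal L$ to a family $\mathcal E(\Gamma)$ of subsets of $\mathcal P$, regarded as valuations. It is *analytic* if $\{(\Gamma,E)\mid E\in\mathcal E(\Gamma)\}$ is analytic.

**Definition 6.** $\mathcal E$ is *adaptive* if there are a standard AL and maps $\tau$ and $\sigma$, from $\mathcal L$ and $\mathcal P$ to its formulas, such that for all $\Gamma$,
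$$\mathcal E(\Gamma)=\bigl\{\{p\mid M\models\sigma(p)\}\;\big|\;M\text{ is a minimal model of }\tau[\Gamma]\bigr\}.$$

The next condition says that some members of $\mathcal E(\Gamma)$ can be found by classical reasoning from the positive and negative outcomes of tests.

**Definition 7.** Let $Z,O_0,O_1,\dots$ be tests, and let $\Theta$ be a set of propositional formulas over $\mathcal P$ and new atoms $j_0,j_1,\dots$. Put
$$J(\Gamma)=\{j_n\mid\Gamma\in O_n\},\qquad K(\Gamma)=\{E\subseteq\mathcal P\mid J(\Gamma)\cup E\models\Theta\}.$$
These data form a *closed-world kernel* of $\mathcal E$ if

- $\mathcal E(\Gamma)=\emptyset$ for $\Gamma\in Z$, and
- $\emptyset\ne K(\Gamma)\subseteq\mathcal E(\Gamma)$ for $\Gamma\notin Z$.

**Theorem 3.** *An assignment is adaptive iff it is analytic and has a closed-world kernel. In that case one can use a core logic $\mathbf{CL}_T$, with $\tau(B)=B^\circ$ and $\sigma(p)=p$.*

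**Example 2.** If one valuation belongs to every $\mathcal E(\Gamma)$, there is a kernel. Take all tests empty, and let $\Theta$ describe that valuation.

In contrast, let $\mathcal E(\Gamma)$ be $\{\{p_0\}\}$ for finite $\Gamma$ and $\{\emptyset\}$ for infinite $\Gamma$. This assignment is Borel but has no kernel. For an infinite $\Gamma$, the outcomes of finitely many tests would entail $\neg p_0$ given $\Theta$, by compactness. Some finite subset of $\Gamma$ has the same outcomes on those tests.

**Notation.** For a test $O$ and a formula $X$, we write $O\Rightarrow X$ for the set of axioms $\bigwedge F^\circ\to X$ with $F\in O$ finite.

**Lemma 3.** *Every analytic assignment with a closed-world kernel is adaptive, in the form stated in Theorem 3.*

*Proof.* After adding and renumbering tests, we may assume that $O_{2i}=\{\Gamma\mid B_i\in\Gamma\}$. Start with classical logic and the axioms $Z\Rightarrow\bot$ and $O_n\Rightarrow j_n$ for all $n$.

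Let $I=2\times2\times\omega$. Choose a tree $U\subseteq I^{<\omega}$ such that $E\in\mathcal E(\Gamma)$ iff $(\Gamma,E,\zeta)$ is a branch of $U$ for some $\zeta\in\omega^\omega$. Write $X^1$ for $X$ and $X^0$ for $\neg X$. For $s=(a_i,e_i,z_i)_{i<k}\in I^k$ put
$$\delta_s=\begin{cases}\bigwedge_{i<k}\bigl(j_{2i}^{a_i}\wedge p_i^{e_i}\bigr)&\text{if }s\in U,\\ \bot&\text{otherwise.}\end{cases}$$
Enumerate $\Theta$, padding with $\top$ if necessary, and let $\theta_k$ be the conjunction of its first $k$ members. Define a labelling by
$$A_s=\begin{cases}j_k&\text{if }|s|=2k+1,\\ \neg(\theta_k\vee\delta_{s|k})&\text{if }|s|=2k+2.\end{cases}$$
By Lemma 2 it suffices to show that $\mathcal E(\Gamma)$ consists of the $\mathcal P$-parts of the models of $\Gamma^\circ$ that are greedy along some $y$.

If $\Gamma\in Z$, then $\Gamma^\circ$ has no models, as required. Let $\Gamma\notin Z$. Every model of $\Gamma^\circ$ verifies $J(\Gamma)$. For every $E\subseteq\mathcal P$, the valuation $M_E=\Gamma^\circ\cup J(\Gamma)\cup E$ is a model of $\Gamma^\circ$.

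Fix $y\in I^\omega$ and choose $E_0\in K(\Gamma)$. The only labels along $y$ that are true in $M_{E_0}$ are the members of $J(\Gamma)$, which are true in all models of $\Gamma^\circ$. Consequently a model $M$ of $\Gamma^\circ$ is greedy along $y$ iff it verifies no other label along $y$. This means that

1. its true $j$-atoms are exactly $J(\Gamma)$, and
2. $M\models\theta_k\vee\delta_{y|k}$ for every $k$.

Both $\theta_k$ and $\delta_{y|k}$ become stronger as $k$ increases. So (2) holds iff $M$ verifies all $\theta_k$ or all $\delta_{y|k}$.

Let $E$ be the $\mathcal P$-part of $M$, and assume (1). The first alternative says that $E\in K(\Gamma)$. The second says that $y$ is a branch of $U$ of the form $(\Gamma,E,\zeta)$. In both cases $E\in\mathcal E(\Gamma)$.

Conversely, if $E\in\mathcal E(\Gamma)$, choose a branch $y=(\Gamma,E,\zeta)$ of $U$. Then $M_E$ satisfies (1) and (2). ∎

**Lemma 4.** *Every adaptive assignment is analytic and has a closed-world kernel.*

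*Proof.* We have $E\in\mathcal E(\Gamma)$ iff there is an $N\in\mathcal N(\tau[\Gamma])$ such that
$$\tau[\Gamma]\cup N^\neg\cup\{\sigma(p)\mid p\in E\}\cup\{\neg\sigma(p)\mid p\notin E\}$$
is consistent. This is the projection of a Borel condition, so $\mathcal E$ is analytic.

Let $Z=\{\Gamma\mid\tau[\Gamma]\vdash\bot\}$. For each formula $X$ of the AL take the test $\{\Gamma\mid\tau[\Gamma]\vdash X\}$, with atom $j_X$. Adding $\bot$ to $\Omega$ changes no minimal models, so we can enumerate $\Omega$ as $X_0,X_1,\dots$, allowing repetitions. Define $S(\Gamma)\subseteq\omega$ recursively by
$$k\in S(\Gamma)\quad\text{iff}\quad\tau[\Gamma]\nvdash X_k\vee\bigvee\{X_i\mid i<k,\ i\in S(\Gamma)\}.$$
For $\Gamma\notin Z$, the set $N_\Gamma=\{X_k\mid k\in S(\Gamma)\}$ belongs to $\mathcal N(\tau[\Gamma])$ by Fact 2.

For $F\subseteq\{0,\dots,k-1\}$, the statement $S(\Gamma)\cap\{0,\dots,k-1\}=F$ is expressed by a conjunction $g_{k,F}$ of $k$ literals in the atoms $j_X$. Extend $\sigma$ to formulas over $\mathcal P$ so that it commutes with the connectives. Let $\Theta$ consist of all formulas
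$$\bigl(g_{k,F}\wedge j_{\sigma(Y)\vee\bigvee_{i\in F}X_i}\bigr)\to Y,$$
where $Y$ is a formula over $\mathcal P$.

By compactness, $E\in K(\Gamma)$ iff $E$ verifies every $Y$ with $\tau[\Gamma]\cup N_\Gamma^\neg\vdash\sigma(Y)$. By compactness again, this holds iff $E=\{p\mid M\models\sigma(p)\}$ for a model $M$ of $\tau[\Gamma]\cup N_\Gamma^\neg$. For $\Gamma\notin Z$ such models exist, and all of them are minimal. Hence $\emptyset\ne K(\Gamma)\subseteq\mathcal E(\Gamma)$. ∎

Theorem 3 follows from Lemmas 3 and 4. We now turn to consequences.

**Corollary 1.**

1. *Every coanalytic operation translates into a standard AL with minimal abnormality.*
2. *Let $C$ map each $\Gamma\subseteq\mathcal L$ to a classically closed set of formulas over $\mathcal P$. Then $C$ has such a translation with $\sigma$ commuting with the classical connectives iff $C$ is coanalytic and the assignment $\Gamma\mapsto\{E\mid E\models C(\Gamma)\}$ has a closed-world kernel.*

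*Proof.* Ad 1. Take $\mathcal P=\mathcal L$ and $\mathcal E(\Gamma)=\{E\mid C(\Gamma)\subseteq E\}$. Membership says that for every $A$, either $A\notin C(\Gamma)$ or $A\in E$. This is analytic. Since $\mathcal L\in\mathcal E(\Gamma)$ for all $\Gamma$, there is a kernel by Example 2. Apply Theorem 3 and note that $\bigcap\mathcal E(\Gamma)=C(\Gamma)$.

Ad 2. If $C$ is coanalytic, the assignment in the statement is analytic for the same reason, and Theorem 3 gives the translation. Conversely, a translation makes $C$ coanalytic by Lemma 1. The assignment given by its minimal models has a kernel by Lemma 4. That assignment consists of models of $C(\Gamma)$, and it is empty only when $C(\Gamma)$ has no models. So the same data form the required kernel. ∎

The target in item 1 can be one familiar logic. Propositional **CLuN** [3], with the classical connectives present, has a further negation $\sim$. The formula ${\sim}A$ is true if $A$ is false, and is unconstrained otherwise. The AL **CLuNᵐ** has the abnormalities $A\wedge{\sim}A$ and uses minimal abnormality.

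**Corollary 2.** *An operation $C$ is coanalytic iff there is a set $T$ such that, for all $\Gamma$ and $A$,*
$$A\in C(\Gamma)\quad\text{iff}\quad T\cup\Gamma^\circ\vdash_{\mathbf{CLuN}^m}A.$$
*If the relation $A\in C(\Gamma)$ has a $\Pi^1_1$ definition without real parameters, $T$ can be chosen computably enumerable.*

*Proof.* Necessity follows from Lemma 1, with $T$ absorbed into the core logic.

For sufficiency, let $T_0$ and $\{X_n\mid n\in\omega\}$ be the axioms and abnormalities from Corollary 1.1. With new atoms $r_n$ put
$$T=T_0\cup\{X_n\leftrightarrow(r_n\wedge{\sim}r_n)\mid n\in\omega\}.$$
Every valuation satisfying $T_0$ expands to a **CLuN**-model of $T$ whose only abnormalities are the formulas $r_n\wedge{\sim}r_n$ with $X_n$ true. Every other expansion satisfying $T$ has at least these abnormalities. So the minimal models of $T\cup\Gamma^\circ$ reduce to exactly the original minimal models of $\Gamma^\circ$.

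In the parameter-free case, the assignment of Corollary 1.1 has a parameter-free $\Sigma^1_1$ definition, so $U$ can be chosen decidable. The only nonempty tests are the $O_{2i}$, and $\Theta=\mathcal P$. The axioms and abnormalities of Lemmas 2 and 3 can then be listed effectively. ∎

### The other strategies and lexicographic ALs

**Lemma 5.** *Every $\Sigma_2$ operation translates into a standard AL with normal selections. Every $\Sigma_3$ operation translates into a standard AL with reliability.*

*Proof.* First let $\{\Gamma\mid A\in C(\Gamma)\}=\bigcup_n(O_{An}\setminus O'_{An})$. Take new atoms $e_{An}$ as abnormalities, with the axioms
$$O'_{An}\Rightarrow e_{An},\qquad O_{An}\Rightarrow e_{An}\vee A.$$
The valuation $\Gamma^\circ\cup\{e_{An}\mid\Gamma\in O'_{An}\}\cup C(\Gamma)$ is a model of $\Gamma^\circ$ with the least possible abnormal part. Every model of $\Gamma^\circ$ with this abnormal part verifies $C(\Gamma)$. Hence $\Gamma^\circ\vdash_{\sf ns}A$ iff $A\in C(\Gamma)$.

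Next let $A\in C(\Gamma)$ iff $\Gamma\notin S_{Am}$ for some $m$, where $S_{Am}=\bigcup_n(O_{Amn}\setminus O'_{Amn})$. Take new atoms $e_{Amn}$ and $f_{Am}$ as abnormalities, with the axioms
$$O'_{Amn}\Rightarrow e_{Amn},\qquad O_{Amn}\Rightarrow e_{Amn}\vee f_{Am},\qquad f_{Am}\vee A.$$

Suppose $\Gamma\notin S_{Am}$. In any model of $\Gamma^\circ$ we can make $f_{Am}$ and all tags outside $\Gamma^\circ$ false, and make $A$ true, without violating an axiom. So $f_{Am}$ is false in all minimal models, and $\Gamma^\circ\vdash_{\sf r}A$.

For the converse, consider the valuation
$$\Gamma^\circ\cup\{e_{Amn}\mid\Gamma\in O'_{Amn}\}\cup\{f_{Am}\mid\Gamma\in S_{Am}\}\cup C(\Gamma).$$
It is a model of $\Gamma^\circ$. Its $e$-atoms are true in all such models, and its $f$-atoms are forced when no further $e$-atom is true. So it is minimal. As it verifies no sentence of $\mathcal L$ outside $C(\Gamma)$, no such sentence follows by reliability. ∎

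**Lemma 6.** *Lexicographic ALs with two levels admit translations of all analytic operations under normal selections. They admit translations of all coanalytic operations under reliability and under minimal abnormality.*

*Proof.* Take $\mathcal P=\mathcal L$. For analytic $C$ use $\mathcal E(\Gamma)=\{E\mid E\subseteq C(\Gamma)\}$. For coanalytic $C$ use $\mathcal E(\Gamma)=\{E\mid E\supseteq C(\Gamma)\}$. In each case $\mathcal E$ is analytic and has a kernel by Example 2.

Take the AL of Theorem 3 and give its abnormalities level 0. Add $A$ and $\neg A$ at level 1, for every $A\in\mathcal L$. No two models have properly nested abnormal parts at level 1, so the minimal models do not change.

Now a minimal model verifies $A$ iff $\neg A$ belongs to the corresponding $N\in\mathcal N(\Gamma^\circ)$. So the sentences of $\mathcal L$ obtained by normal selections form $\bigcup\mathcal E(\Gamma)$, and those obtained by either other strategy form $\bigcap\mathcal E(\Gamma)$. In the respective cases this is $C(\Gamma)$. ∎

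## 7 Translating Lexicographic Adaptive Logic to Assumption-Based Argumentation

By Fact 1, the assumption that an abnormality $B$ is false should be attacked only from the premises and from assumptions of level at most $\ell(B)$. But a rule cannot tell a premise from a sentence derived with weaker assumptions. In [11], priorities are removed from ABA by labelling sentences with their strength. We leave the sentences unchanged and use assumptions that identify premises.

**Definition 8.** Given a lexicographic AL with language $\mathcal L$, define a flat ABF as follows. Its assumptions are new sentences $c$, $i_A$ and $o_A$ for $A\in\mathcal L$, and $n_B$ for $B\in\Omega$. Each has its own new contrary. Write $i_F=\{i_A\mid A\in F\}$ and $n_G=\{n_B\mid B\in G\}$. For finite $F\subseteq\mathcal L$ and $G\subseteq\Omega$, the rules are:

- (R1) $o_A\to\overline{i_A}$, and $i_A,A\to\overline{o_A}$;
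- (R2) $o_A,F,n_G\to A$, if $F\cup G^\neg\vdash A$;
- (R3) $i_F,n_G\to\overline{n_B}$, if $F\cup G^\neg\vdash B$ and $G\subseteq\Omega_{\le\ell(B)}$;
- (R4) $c,F,n_G\to\overline c$, if $F\cup G^\neg$ is inconsistent.

**Theorem 4.** *For all $\Gamma\cup\{A\}\subseteq\mathcal L$, stable consequence in this ABF in the modes $\cup$, $\Cap$ and $\cap$ coincides with $\vdash_{\sf ns}$, $\vdash_{\sf r}$ and $\vdash_{\sf ma}$, respectively.*

Fix $\Gamma\subseteq\mathcal L$. For $\Delta\subseteq Ab$ let $N_\Delta=\{B\mid n_B\in\Delta\}$.

**Fact 4.** If $o_A\in\Delta$ for all $A\in\mathcal L\setminus\Gamma$, then the sentences of $\mathcal L$ derived by $\Delta$ are exactly the $\mathbf L$-consequences of $\Gamma\cup N_\Delta^\neg$.

*Proof.* Only (R2) produces sentences of $\mathcal L$, and by induction it produces only such consequences. Conversely, each such consequence is in $\Gamma$ or is obtained by one application of (R2), by compactness. ∎

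**Lemma 7.** *Every stable set satisfies the hypothesis of Fact 4, and $\{N_\Delta\mid\Delta\text{ is stable}\}=\mathcal N(\Gamma)$.*

*Proof.* Let $\Delta$ be stable. Only sets containing $c$ attack $c$, so $c\in\Delta$. By (R4), $\Gamma\cup N_\Delta^\neg$ is consistent.

Suppose $o_A\notin\Delta$. Then $\Delta$ attacks $o_A$, so it derives $A$. Every rule for $A$ requires $o_A$, so $A\in\Gamma$. This proves the first assertion. It also shows that $i_A\in\Delta$ implies $A\in\Gamma$, since by (R1) $\Delta$ cannot contain both $i_A$ and $o_A$.

If $B\in\Omega\setminus N_\Delta$, then $\Delta$ attacks $n_B$ by (R3). Hence condition (b) of Fact 1 holds, and $N_\Delta\in\mathcal N(\Gamma)$.

Conversely, let $N\in\mathcal N(\Gamma)$ and put
$$\Delta=\{c\}\cup i_\Gamma\cup\{o_A\mid A\notin\Gamma\}\cup n_N.$$
This set attacks $i_A$ iff $A\notin\Gamma$, and it attacks $o_A$ iff $A\in\Gamma$. By Fact 1 it attacks $n_B$ iff $B\notin N$. By Facts 1 and 4 it does not attack $c$. So it attacks exactly its non-members and is stable. ∎

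*Proof of Theorem 4.* The modes $\cup$ and $\cap$ follow from Lemma 7 and Fact 4. The intersection of the stable sets contains $o_A$ for all $A\notin\Gamma$, and it contains $n_B$ iff $B\in\bigcap\mathcal N(\Gamma)$. This also holds if there are no stable sets. Fact 4 now gives mode $\Cap$. ∎

By Fact 3 this is also a uniform translation into ASPIC⁺. It could not have been obtained by first removing the priorities uniformly within adaptive logic and then applying [12].

**Theorem 5.** *There is a lexicographic AL with two levels whose relation $\vdash_{\sf ma}$ has no uniform translation into the relation $\vdash_{\sf ma}$ of any standard AL.*

*Proof.* Consider the following rule.

> Suppose $\Gamma'\subseteq C(\Gamma)$, and for every finite $F\subseteq\Gamma$ there is an $F'\subseteq\Gamma'$ with $F\subseteq C(F')$. Then $C(\Gamma')\subseteq C(\Gamma)$.

We show that it holds for $\vdash_{\sf ma}$ in a standard AL. Let $M$ be a minimal model of $\Gamma$, so that $M\models\Gamma'$. Suppose $M'\models\Gamma'$ and $\mathrm{ab}(M')\subsetneq\mathrm{ab}(M)$. By Fact 2, each $F'$ has a minimal model with abnormal part contained in $\mathrm{ab}(M')$. That model verifies the corresponding $F$. By compactness, $\Gamma$ has a model with abnormal part contained in $\mathrm{ab}(M')$, which contradicts the minimality of $M$. So $M$ is a minimal model of $\Gamma'$, and the rule follows. Any operation with a uniform translation into such an AL inherits the rule.

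Now take classical logic with abnormalities $p_0,p_1,\dots$ at level 0 and $q$ at level 1. Let
$$\Gamma=\{q,p_0,p_1,\dots\},\qquad\Gamma'=\{p_n,\ p_n\vee q\mid n\in\omega\}.$$
Clearly $\Gamma'\subseteq C(\Gamma)$. The subset $\{p_0,\dots,p_{n-1},p_n\vee q\}$ of $\Gamma'$ has the consequences $p_0,\dots,p_{n-1}$ and $q$. So both hypotheses hold. But $\neg q\in C(\Gamma')\setminus C(\Gamma)$. ∎

## 8 Translating Consequence Operations to Formal Argumentation

It remains to treat preferred semantics. We use admissibility to enforce an infinite branch through a tree, a device familiar from the study of infinite argumentation frameworks [1]. We add a part that reads the premises and a part that supplies one more quantifier.

**Lemma 8.** *Flat ABFs under preferred semantics admit translations of all analytic operations in mode $\cup$, and of all $\Pi^1_2$ operations in modes $\cap$ and $\Cap$.*

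*Proof.* For each $A\in\mathcal L$ let $U_A$ be a tree on $2\times2\times\omega$. Take assumptions $x_k^0,x_k^1,y_k^0,y_k^1$ for $k\in\omega$, and $t_{A,s},u_{A,s}$ for $s\in\omega^{<\omega}$. Each has its own new contrary. The rules are
$$B_k^\circ\to\overline{x_k^0},\qquad x_k^0\to\overline{x_k^1},\qquad y_k^0\to\overline{y_k^1},\qquad y_k^1\to\overline{y_k^0},$$
$$u_{A,s}\to\overline{u_{A,s}},\qquad u_{A,s}\to\overline{t_{A,s}},\qquad t_{A,sn}\to\overline{u_{A,s}}\quad(n\in\omega),\qquad t_{A,\emptyset}\to A,$$
and, whenever $a,b\in2^k$, $s\in\omega^k$ and $(a,b,s)\notin U_A$,
$$x_0^{a(0)},\dots,x_{k-1}^{a(k-1)},\ y_0^{b(0)},\dots,y_{k-1}^{b(k-1)}\to\overline{t_{A,s}}.\tag{$*$}$$

Use the premises $\Gamma^\circ$, and let $\xi$ be the characteristic sequence of $\Gamma$. For $\eta\in2^\omega$ put $V_\eta=\{x_k^{\xi(k)},y_k^{\eta(k)}\mid k\in\omega\}$ and
$$\Delta_\eta=V_\eta\cup\{t_{A,s}\mid(\xi,\eta,\zeta)\text{ is a branch of }U_A\text{ for some }\zeta\text{ extending }s\}.$$

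*Each $\Delta_\eta$ is admissible.* By inspection of the rules it is conflict-free, and it attacks all $x$- and $y$-assumptions outside $V_\eta$. Any attack on $V_\eta$ uses one of those assumptions, and so does any attack on $\Delta_\eta$ by $(*)$. Every other attack on some $t_{A,s}\in\Delta_\eta$ uses $u_{A,s}$. This is attacked by a suitable $t_{A,sn}\in\Delta_\eta$.

*Each admissible $\Delta$ is contained in some $\Delta_\eta$.* The set $\Delta$ contains no $u_{A,s}$, since these attack themselves. It contains no $x_k^{1-\xi(k)}$, since this is attacked by the empty set if $\xi(k)=1$, and by the unattackable set $\{x_k^0\}$ otherwise. It contains at most one of $y_k^0$ and $y_k^1$. Choose $\eta$ so that its $x$- and $y$-assumptions lie in $V_\eta$. Then $\Delta$ does not attack $V_\eta$.

If $t_{A,s}\in\Delta$, then $\Delta$ must attack $u_{A,s}$, so it contains some $t_{A,sn}$. Repeating this gives a $\zeta$ extending $s$ with $t_{A,\zeta|k}\in\Delta$ for all $k\ge|s|$. If $(\xi,\eta,\zeta)$ were not a branch of $U_A$, then $V_\eta$ would attack $\Delta$ by $(*)$ without being attacked in return. Hence $t_{A,s}\in\Delta_\eta$.

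The sets $\Delta_\eta$ are pairwise incomparable, so they are exactly the preferred sets. A set derives $A$ iff it contains $t_{A,\emptyset}$. Thus $A$ follows in modes $\cap$ and $\Cap$ iff for every $\eta$ there is a $\zeta$ such that $(\xi,\eta,\zeta)$ is a branch of $U_A$. It follows in mode $\cup$ iff this holds for some $\eta$. Every $\Pi^1_2$ set has the first form, and every analytic set has the second. ∎

*Proof of Theorem 1.* Necessity is Lemma 1. For standard ALs, sufficiency is Corollary 1.1 together with Lemma 5.

For naive semantics, compose these translations with the one from [12, Theorem 6]. Its rules are $F\to A$ for finite $F$ with $F\vdash A$, its assumptions are $\Omega^\neg$, and $\overline{\neg B}=B$. A set $N^\neg$ is conflict-free iff it is consistent with the premises. So by Fact 2 the naive sets for $\Gamma^\circ$ are the sets $N^\neg$ with $N\in\mathcal N(\Gamma^\circ)$.

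The second row follows from Lemma 6, Theorem 4 and Fact 3. The third follows from Lemma 8 and Fact 3. ∎

We can now say when ASPIC⁺ translates into adaptive logic.

**Corollary 3.**

1. *For every ASPIC⁺ theory, with any fixed preference ordering, stable consequence in modes $\cap$ and $\Cap$ translates into **CLuNᵐ** with fixed background premises.*
2. *Stable and preferred consequence in mode $\cup$ always translate into a lexicographic AL with two levels and normal selections. They need not translate into a standard AL with any of the three strategies.*
3. *There is an ASPIC⁺ theory without priorities whose preferred consequence in modes $\cap$ and $\Cap$ translates into no lexicographic AL with any of the three strategies.*

*Proof.* The positive claims follow from Theorem 1 and Corollary 2. For the negative claim in item 2, translate into ASPIC⁺ an analytic operation that is not coanalytic. For item 3, use a $\Pi^1_2$ operation that is neither analytic nor coanalytic. Since translations compose, a further translation of the excluded kind would contradict Lemma 1. ∎

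## 9 Translating KLM Consequence to Adaptive Logic

For finite premise sets we can also characterise uniform translatability. We use two conditions, the second a version for sets of the rule in [17].

- *Reflexivity:* $F\subseteq C(F)$.
- *Loop:* if $F_1\subseteq C(F_0),\dots,F_n\subseteq C(F_{n-1})$ and $F_0\subseteq C(F_n)$, then $C(F_0)=\dots=C(F_n)$.

**Theorem 6.**

1. *An operation on finite premise sets has a uniform translation into a standard AL with minimal abnormality iff it satisfies Reflexivity and Loop.*
2. *A relation $\mathrel{|\!\sim}$ between the formulas of a countable classical propositional language satisfies system P [17] iff it is the restriction of $\vdash_{\sf ma}$ for a standard AL over some $\mathbf{CL}_T$ with additional atoms.*

The necessity claims are known; for Loop see Makinson's result in [9]. For sufficiency we adapt the canonical ordering of [17] and use the ranked models of [18].

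*Proof.* Ad 1. Reflexivity is clearly necessary. In a loop, a minimal model of $F_i$ is a model of the next set. It is minimal there too, since otherwise going round the loop with Fact 2 would give a model of $F_i$ below it. So all sets in the loop have the same minimal models.

For sufficiency, let $\preceq$ be the least preorder on finite sets such that $F\preceq H$ whenever $F\subseteq C(H)$. Treat sentences as atoms, and take new atoms $e_G$, for finite $G$, as abnormalities. The axioms are
$$\bigwedge F\to e_G\quad\text{for }F\not\preceq G,\qquad\Bigl(\bigwedge F\wedge\neg e_F\Bigr)\to A\quad\text{for }A\in C(F).$$

Let $M_H=C(H)\cup\{e_G\mid H\not\preceq G\}$. If $M_H\models F$, then $F\preceq H$, so the axioms of the first kind hold by transitivity. If also $M_H\not\models e_F$, then $H\preceq F$, and $C(F)=C(H)$ by Loop. So $M_H$ satisfies all axioms.

By Reflexivity $M_H$ is a model of $H$. By the axioms of the first kind it has the least abnormal part among such models. Hence all minimal models of $H$ falsify $e_H$ and verify $C(H)$. Since $M_H$ verifies no other sentence of $\mathcal L$, the identity is a translation.

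Ad 2. By Fact 2, the models of a standard AL form a smooth preferential model, so P holds [17].

For the converse, recall that a *ranked model* has states carrying valuations and linearly ordered ranks. Each formula $\alpha$ true in some state has a least rank $r(\alpha)$ at which it is true. For other formulas put $r(\alpha)=\infty$. The model validates $\alpha\mathrel{|\!\sim}\beta$ iff the $\alpha$-states of rank $r(\alpha)$ verify $\beta$.

Lehmann and Magidor [18] proved that, for a relation satisfying P, every pair outside the relation is refuted by a ranked model that validates the whole relation. So $\mathrel{|\!\sim}$ is the intersection of the relations of countably many ranked models $W_n$, with rank functions $r_n$.

Take new atoms $d_{n,\alpha}$ for $r_n(\alpha)<\infty$, with their negations as abnormalities. The axioms are:

- $\neg\gamma$, if $\gamma\mathrel{|\!\sim}\bot$;
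- $d_{n,\alpha}\to\neg\gamma$, if $r_n(\gamma)>r_n(\alpha)$;
- $\neg(d_{n,\alpha}\wedge d_{m,\beta})$, if $n\ne m$.

If $\varphi\mathrel{|\!\sim}\bot$, both relations yield every formula from $\varphi$. Otherwise at least one of the pairwise disjoint sets
$$D_n=\{d_{n,\alpha}\mid r_n(\varphi)\le r_n(\alpha)<\infty\}$$
is nonempty. In any model of $\varphi$, the true new atoms lie within one $D_n$. Each $\varphi$-state of $W_n$ of least rank expands to a model whose true new atoms are exactly $D_n$. So the minimal models of $\varphi$ are those whose true new atoms form a nonempty $D_n$.

Such a model verifies $d_{n,\varphi}$. If $\varphi\mathrel{|\!\sim}\beta$, then $r_n(\varphi\wedge\neg\beta)>r_n(\varphi)$, so the model verifies $\beta$. If $\varphi\mathrel{|\!\sim}\beta$ fails, some $\varphi$-state of least rank in some $W_n$ falsifies $\beta$, and it expands to a minimal model. ∎

## 10 Conclusion

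Table 1 reduces the existence of a translation between any two of the kinds of systems listed there to an inclusion between two classes. In particular, once premises may be marked as premises, the standard format with minimal abnormality expresses exactly the coanalytic consequence operations. By the correspondence in [26], the same holds for Makinson's default assumptions [19] over a suitable core logic. Priorities add nothing to this range, although they do enlarge the ranges of reliability and normal selections. Sceptical preferred semantics goes beyond all the ALs considered here.

The results also say how the systems relate when premises and conclusions are treated alike. Stable argumentation contains all lexicographic ALs. With additional atoms, standard ALs, and hence ABA, contain every relation of system P over a countable propositional language.

Two limits should be kept in mind. Our target systems are in general infinite, and we make no claim about the size of translations between finite theories. Moreover, we have characterised uniform translatability into standard ALs only for finite premise sets. For infinite ones, Theorem 2 gives a closure property and the proof of Theorem 5 gives a necessary infinitary rule, but we have no exact condition.
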